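# Tight Space Bounds for Order-Hiding Private $L_2$-Heavy Hitters on Sliding Windows with Public-Coin Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a data retention policy, only the last $W$ updates of a stream form the dataset. Blocki, Lee, Mukherjee and Zhou release its $L_2$-heavy hitters privately by running a very accurate sketch and then adding noise. For threshold $\alpha$, this raises the space from about $\alpha^{-2}$ to $\alpha^{-4}\,\mathrm{poly}(1/\varepsilon)$, and it gives only approximate differential privacy.

We show that both costs are unavoidable for the guarantee this method provides. We consider algorithms that sketch with public randomness, add noise only at release, and are private with respect to the window's frequency vector. Such algorithms also hide the arrival order and the expired updates. Suppose that the universe size (at least $2W$) and stream length are polynomial in $W$, that $\alpha$ is below a small constant, and that $C\log W/(\alpha\sqrt W)\le\varepsilon\le1$. Then the optimal space is
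$$\widetilde\Theta\big(\min\{W,\ \alpha^{-4}\varepsilon^{-2}\}\big)\ \text{ for }\delta=1/\mathrm{poly}(W),\qquad \widetilde\Theta\big(\min\{W,\ \sqrt W\alpha^{-3}\varepsilon^{-1}\}\big)\ \text{ for }\delta=0.$$

In this model, pure privacy therefore needs exponentially more space than approximate privacy when $\alpha$ and $\varepsilon$ are constant. The lower bounds allow arbitrary sketches and arbitrary noise. They do not apply to algorithms that provide only event-level privacy.

## 1 Introduction

Differential privacy limits what a published statistic reveals about any one record.

**Definition 1.1** (Differential privacy [DMNS06]). Distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(A)\le e^\varepsilon Q(A)+\delta$ and $Q(A)\le e^\varepsilon P(A)+\delta$ for all events $A$. An algorithm is *event-level $(\varepsilon,\delta)$-private* if its outputs are $(\varepsilon,\delta)$-close on streams that differ in one update. Privacy is *pure* if $\delta=0$.

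**The sliding window model.** A stream $u_1,\dots,u_m\in[n]$ defines the *window vector* $f$, where $f_j$ counts the copies of $j$ among the last $W$ updates. We write $L=\|f\|_2$, so $L\ge\sqrt W$. The *$L_2$-heavy hitter problem* asks for a list containing every $j$ with $f_j\ge\alpha L$ and no $j$ with $f_j\le\alpha L/2$. Each listed frequency must be estimated within $\alpha L/4$. The algorithm knows $W$, but not the query time $m$. Throughout, $2W\le n\le\mathrm{poly}(W)$ and $W\le m\le\mathrm{poly}(W)$, and a tilde hides factors polylogarithmic in $W$.

Without privacy, $\widetilde O(\alpha^{-2})$ bits suffice [BGL+18, FSW25]. Blocki, Lee, Mukherjee and Zhou [BLMZ23] give a private algorithm with $\widetilde O(\alpha^{-6}\varepsilon^{-4})$ bits, and state $\widetilde O(\alpha^{-4}\varepsilon^{-3})$ using advanced composition. (Their statements use $\max\{1,\varepsilon\}$ where their space analysis has $\varepsilon$. We follow the analysis.) Their polylogarithmic-space result is pure for $L_1$ but only approximate for $L_2$.

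**Privacy from accuracy.** Their method, which builds on [BGMZ23], observes that two very accurate summaries of neighboring windows are close to each other, so noise can mask the difference. It produces algorithms of the following form.

**Definition 1.2** (Sketch-and-perturb algorithm). A seed $r$ is drawn from a finite set, independently of the stream. The state $M_t\in\{0,1\}^S$ is a function of $(r,t,M_{t-1},u_t)$. At the query time $m$, the output is drawn from a distribution determined by $(r,m,M_m)$. We call $S$ the space.

Such an argument uses neither the secrecy of the seed nor any relation between the two streams beyond their window vectors. Hence it proves more than event-level privacy.

**Definition 1.3** (Window privacy). A sketch-and-perturb algorithm is *$(\varepsilon,\delta)$-window-private* if the pairs $(r,\text{output})$ are $(\varepsilon,\delta)$-close on any two streams of equal length whose window vectors satisfy $\|f-f'\|_1\le2$.

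This is differential privacy for the dataset $f$, with public hash functions. It protects the order of arrival and all expired updates at once. We ask how much space it needs, whatever the sketch and whatever the proof of privacy.

### 1.1 Our Contributions

Let $c>0$ be a sufficiently small absolute constant. Call an algorithm *correct* if it solves the $L_2$-heavy hitter problem with probability at least $1-c$ on every stream of length between $W$ and $2W$. Our first result shows that the exponent in $\alpha^{-4}$ cannot be improved in this model, and that a polynomial dependence on $1/\varepsilon$ is necessary.

**Theorem 1.4** (Approximate privacy). *Let $1/(c\sqrt W)\le\alpha\le c$, $\varepsilon\in(0,1]$ and $\delta\le c\varepsilon$. Every correct $(\varepsilon,\delta)$-window-private sketch-and-perturb algorithm uses space*
$$\Omega\left(\min\left\{W,\ \frac1{\alpha^4\varepsilon^2}\right\}\right).$$

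Our second result rules out pure window privacy in polylogarithmic space.

**Theorem 1.5** (Pure privacy). *Let $1/(c\sqrt W)\le\alpha\le c$ and $\varepsilon\in(0,1]$. Every correct $(\varepsilon,0)$-window-private sketch-and-perturb algorithm uses space*
$$\Omega\left(\min\left\{W,\ \frac{\sqrt W}{\alpha^3\varepsilon}\right\}\right).$$

Neither bound charges for the seed. Both are tight up to logarithmic factors, even when the seed is charged.

**Theorem 1.6** (Matching algorithms). *For every constant $c_0\ge1$ there is a constant $C$ with the following property. For $\alpha\in(0,1)$ and $C\log W/(\alpha\sqrt W)\le\varepsilon\le1$, there are sketch-and-perturb algorithms for $L_2$-heavy hitters with failure probability at most $W^{-c_0}$ that are:*

1. *(Approximate) $(\varepsilon,W^{-c_0})$-window-private, with space $\widetilde O(\min\{W,\alpha^{-4}\varepsilon^{-2}\})$;*
2. *(Pure) $(\varepsilon,0)$-window-private, with space $\widetilde O(\min\{W,\sqrt W\alpha^{-3}\varepsilon^{-1}\})$.*

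For constant $\alpha\le c$ and constant $\varepsilon\le1$, the optimal space thus jumps from $\mathrm{polylog}\,W$ to $\widetilde\Theta(\sqrt W)$ when $\delta$ becomes zero. This jump needs both the window and the $L_2$ norm. In insertion-only streams, linear sketches with Laplace noise give the same kind of pure privacy in polylogarithmic space. For $L_1$-heavy hitters on sliding windows, so does the algorithm of Section 5.2.

**Scope.** Our bounds do not constrain algorithms that promise only event-level privacy, such as the continual release algorithms in [EMM+23] and [BLMZ23, Appendix A]. Nor do they cover algorithms that draw secret randomness while sketching. In Appendix A we extend Theorem 1.4 to a secret seed that is stored in memory and reused for sufficiently many releases.

### 1.2 Related Work

**Heavy hitters on sliding windows.** The model is due to [DGIM02], and the first polylogarithmic algorithm for $L_2$-heavy hitters to [BGO14]. The non-private lower bound $\Omega(\alpha^{-2}\log^2W)$ of [BGL+18] is nearly matched in [FSW25]. We know of no earlier space lower bound for this problem that grows faster than $\alpha^{-2}$ or depends on $\varepsilon$.

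**Private sketches.** Privacy from accuracy was developed as a general transformation in [BGMZ23] and extended to continual release in [GTZ26]. Private CountSketch [PT22] does not rely on accuracy for its privacy, but it satisfies the insertion-only analogue of Definition 1.3. Our bounds cover sliding window algorithms of either kind.

**Space lower bounds.** Privacy is known to cost space under cryptographic assumptions [DSWZ23], and unconditionally for user-level promise problems under continual release [ELM26]. Those results allow secret randomness and concern other problems, so they are incomparable to ours.

Polynomial lower bounds are also known for deterministic heavy hitters and frequency moments [AMS99, CK16, KPW21], and for pseudodeterministic frequency moments [Pse26]. These do not imply Theorem 1.5. Our algorithms may fail on some streams under every seed, and their output distribution may depend on the seed. Indeed, for constant $\alpha$ and $\varepsilon$, Theorem 1.6 beats the linear space that deterministic norm estimation requires.

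### 1.3 Overview of Our Techniques

**What is forgotten is leaked.** A window of norm $O(\sqrt W)$ can hold about $W/\Delta^2$ items of frequency $\Delta$. We use them to encode as many bits, in blocks of $k\approx\alpha^{-2}$. The rest of the stream selects a block, lets the earlier blocks expire, and makes the selected items heavy. This is an augmented indexing construction, as is usual for sliding windows [DGIM02, BGL+18].

If the sketch has forgotten the block, its estimates follow the number of *recent* copies rather than the total. They then reveal how the total splits into old and recent copies, which window privacy forbids.

**Adding up small leaks.** Each coordinate is shifted by only $\Delta$, against an error of $\tau\approx\alpha\sqrt W$. The Sauer–Shelah lemma lets us prescribe the signs of $\Omega(k)$ shifts. A signed sum then has signal $k\Delta$ and error $\sqrt k\,\tau$, which violates privacy at $\Delta\approx\varepsilon\tau/\sqrt k$. We randomize the totals using a smooth product distribution, a device familiar from [Raz08]. For pure privacy, a packing argument in the style of [HT10] reaches $\Delta\approx\varepsilon\tau/k$. The gap between $\sqrt k$ and $k$ is the one known for marginal queries [HT10, BUV14].

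**Escaping the norm constraint.** The main idea for Theorem 1.5 is to encode $W/\Delta$ bits instead of $W/\Delta^2$. Such a window has a large norm, so correctness says little about it. However, pure privacy holds for every seed, even on streams chosen after seeing the seed.

For a fixed seed, we find a word of distinct items that the sketch confuses with a word containing $\Omega(W/\Delta)$ items at least $\Delta$ times each. Exchanging the two words gives windows of large norm on which the algorithm still responds with precision $\tau$. Window privacy then lets us rearrange the repeated items into the hard instance.

Confusing distinct with repetitive streams is the theme of [AMS99, CK16, KPW21]. Viewing a collision of states as an invisible translation goes back to [Gan08, LNW14].

### 1.4 Paper Organization

Section 2 contains preliminaries. Sections 3 and 4 prove the two lower bounds. Section 5 gives the matching algorithms, which combine the approach of [BLMZ23] with standard tools. Appendix A treats secret seeds.

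## 2 Preliminaries

"With high probability" means with failure probability $W^{-c_1}$, for a constant $c_1$ as large as we like.

### 2.1 Differential Privacy

**Theorem 2.1** (Standard mechanisms [DR14]). *Let $\varepsilon\le1$, and let $v,v'\in\mathbb R^N$ be two inputs.*

1. *If $\|v-v'\|_2\le s$, adding Gaussian noise of standard deviation at least $2s\sqrt{\ln(1.25/\delta)}/\varepsilon$ to each coordinate gives $(\varepsilon,\delta)$-close outputs.*
2. *If $\|v-v'\|_1\le s$, adding Laplace noise of scale $s/\varepsilon$ to each coordinate gives $(\varepsilon,0)$-close outputs.*
3. *If $\|v-v'\|_\infty\le s$, the exponential mechanism gives $(\varepsilon,0)$-close outputs. With probability $1-\beta$, it selects a coordinate within $(2s/\varepsilon)\ln(N/\beta)$ of the largest.*

*Under adaptive composition, the privacy parameters add.*

### 2.2 Norm Estimation and Heavy Hitters

**Theorem 2.2.** *The following sketches exist.*

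1. *[AMS99] Take $O(\log W)$ groups of $O(1)$ four-wise independent sign vectors $z$. The median over groups of the root mean square of the counters $\langle z,f\rangle$ is $(1\pm0.01)\|f\|_2$ with high probability.*
2. *[CCF04] In insertion-only streams, CountSketch uses $\widetilde O(\gamma^{-2})$ bits and estimates all frequencies within $\gamma\|f\|_2$ with high probability.*
3. *[FSW25, Theorem 1.1] On any fixed sliding window, $\widetilde O(\gamma^{-2})$ bits suffice to estimate $L$ within $\gamma L$ with probability $2/3$. Taking medians gives high probability.*
4. *[AM04] For $\Delta\ge1$, a deterministic algorithm with $\widetilde O(W/\Delta)$ bits estimates all window frequencies within $\Delta$.*

### 2.3 Setup for the Lower Bounds

**Fact 2.3** (Sauer–Shelah [Sau72, She72]). *If $A\subseteq\{0,1\}^k$ and $|A|\ge2^{k/2}$, there is $J\subseteq[k]$ with $|J|>k/10$ on which $A$ realizes all $2^{|J|}$ patterns.*

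This form follows from $\sum_{i\le k/10}\binom ki\le2^{0.47k}$.

**Fact 2.4** (McDiarmid [McD89]). *If $X$ is a function of $\ell$ independent variables, each of which changes it by at most $1$, then $\Pr[X\le\mathbb EX-t]\le e^{-2t^2/\ell}$ for $t\ge0$.*

Both lower bounds use the parameters
$$\tau=\lceil2\alpha\sqrt W\rceil,\qquad B=10^8\tau,\qquad k=\min\left\{\left\lfloor \frac W{64B^2}\right\rfloor,\ \tau^2\right\}.$$
For $c$ small enough, $k\ge10^7$. Either $k=\tau^2$ or $k=\Theta(\alpha^{-2})$.

Given an output, let $\hat f_j$ be the reported estimate, or $0$ if $j$ is not listed. A correct output on a window with $L\le2\sqrt W$ has $\|\hat f-f\|_\infty\le\tau$. This is the only property of the output that we use. Rounding each estimate to the nearest integer in $[0,W]$ preserves it, so we may assume that there are finitely many outputs.

For each length $m$ and window vector $F$, fix a *reference stream* with that length and window vector, independently of the seed. Let $\mu^r_{m,F}$ be its output distribution under seed $r$, and let $P^r_x$ be that of an arbitrary stream $x$. Define
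$$d(P,Q)=\max_A\big(P(A)-e^\varepsilon Q(A)\big)+\max_A\big(Q(A)-e^\varepsilon P(A)\big).$$
If $x$ has length $m$ and window vector $F$, then
$$\mathbb E_r\,d(P^r_x,\mu^r_{m,F})\le2\delta.\tag{1}$$
To see this, choose a maximizing event $A_r$ for each seed and apply Definition 1.3 to $\bigcup_r\{r\}\times A_r$, once for each term of $d$.

## 3 The Lower Bound for Approximate Privacy

We first construct a distribution that changes little under small shifts. Let $G\in\{0,\dots,B\}^k$ have independent coordinates with law $\pi(g)\propto\min\{g,B-g\}^2$.

**Lemma 3.1** (Small shifts). *For an integer $\Delta\ge1$ and $v\in\{-\Delta,0,\Delta\}^k$, the total variation distance between $G$ and $G+v$ is at most $\theta:=4\Delta\sqrt k/B$.*

*Proof.* Since $B$ is even, $\sum_g\min\{g,B-g\}^2\ge B^3/12$. The function $\min\{g,B-g\}$, extended by zero, has $B$ nonzero increments, each of size $1$. So shifting $\sqrt\pi$ by one moves it by at most $\sqrt{12}/B$ in Euclidean norm, and shifting it by $\Delta$ moves it by at most $\sqrt{12}\Delta/B$. The quantity $\|\sqrt P-\sqrt Q\|_2^2$ is subadditive over independent coordinates. By Cauchy–Schwarz, total variation distance is at most $\|\sqrt P-\sqrt Q\|_2$. ∎

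**The hard streams.** Set
$$\Delta=\left\lceil\frac{2000\,\varepsilon\tau}{\sqrt k}\right\rceil,\qquad T=\left\lfloor\frac W{8k\Delta^2}\right\rfloor.$$
Then $\Delta\le\tau$, $\Delta\sqrt k\le2001\tau$ and $T\ge1$. We use items $(i,j,b)\in[T]\times[k]\times\{0,1\}$ and $W$ filler items. For $a=(a_1,\dots,a_T)\in(\{0,1\}^k)^T$ and $i\in[T]$, the stream $x(a,i,G)$ has three parts.

1. A *prefix* of $T$ blocks. Block $i'$ holds $\Delta$ copies of $(i',j,a_{i'j})$ for each $j\in[k]$.
2. For each $j$, there are $G_j$ copies of $(i,j,1)$ and $B-G_j$ copies of $(i,j,0)$.
3. Distinct fillers follow in a fixed order, until the length is $m_i=W+(i-1)k\Delta$.

The first two parts have length at most $W/8+W/64$, so this is well defined. The window starts at block $i$. With $h=G+\Delta a_i$, item $(i,j,1)$ has frequency $h_j$ and item $(i,j,0)$ has frequency $B+\Delta-h_j$. Hence the window vector $F$ is determined by $(i,a_{>i},h)$. Moreover,
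$$\|F\|_2^2\le W+Tk\Delta^2+k(B+\Delta)^2\le4W.$$

Put $\xi_j=\hat f_{(i,j,1)}-G_j$. A correct output has $\|\xi\|_\infty\le\tau+\Delta\le2\tau$. Call $(r,a,i)$ *good* if
$$\Pr_{G,\text{output}}\big[\|\xi\|_\infty>2\tau\big]\le20c\qquad\text{and}\qquad\mathbb E_G\,d\big(P^r_{x(a,i,G)},\mu^r_{m_i,F}\big)\le40c\varepsilon.\tag{2}$$
By correctness, (1) and Markov's inequality, a random seed with uniform $a$ and $i$ is good with probability at least $9/10$.

For fixed $r$ and $i$, partition the inputs $a$ into *cells* according to $a_{>i}$ and the state after the prefix. We next show that a cell reveals much of $a_i$.

**Lemma 3.2** (Few good blocks per cell). *In every cell, the good inputs have fewer than $2^{k/2}$ distinct values of $a_i$.*

*Proof.* Suppose otherwise, and apply Fact 2.3 to these values to get a set $J$. The stream after the prefix depends only on $(i,G)$. So the joint law of $G$ and the output, and hence the law of $\xi$, is the same throughout the cell.

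Let $\rho=100\tau\sqrt k$. For uniform $\sigma\in\{\pm1\}^J$, Chebyshev's inequality and (2) give
$$\Pr\Big[\Big|\sum_{j\in J}\sigma_j\xi_j\Big|>\rho\Big]\le20c+\frac{4\tau^2k}{\rho^2}\le10^{-3}.$$
Fix $\sigma$ such that $Y=\sum_{j\in J}\sigma_j\xi_j$ satisfies $\Pr[|Y|>\rho]\le10^{-3}$. By the choice of $J$, the cell has good inputs $a,a'$ with $a'_{ij}-a_{ij}=\sigma_j$ for all $j\in J$.

Let $\nu_a$ be the law of $(h,\text{output})$ on $x(a,i,G)$. Let $\bar\nu_a$ be the law obtained by drawing the output from $\mu^r_{m_i,F}$ instead. Define $\nu_{a'}$ and $\bar\nu_{a'}$ likewise. Since $a_{>i}=a'_{>i}$, the laws $\bar\nu_a$ and $\bar\nu_{a'}$ produce the output from $h$ by the same rule. By Lemma 3.1, their total variation distance is at most $\theta$.

Passing from $\nu_a$ to $\bar\nu_a$ to $\bar\nu_{a'}$ to $\nu_{a'}$, and using (2) twice, we obtain for every event $A$ that
$$\nu_a(A)\le e^{2\varepsilon}\nu_{a'}(A)+\eta,\qquad\eta:=160c\varepsilon+3\theta.$$
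Consider the statistic $\sum_{j\in J}\sigma_j(\hat f_{(i,j,1)}-h_j+\Delta a_{ij})$, viewed as a fixed function of $(h,\text{output})$. It is distributed as $Y$ under $\nu_a$ and as $Y-s$ under $\nu_{a'}$, where $s=\Delta|J|$. Therefore
$$\Pr[Y\ge t]\le e^{2\varepsilon}\Pr[Y\ge t+s]+\eta\quad\text{for all real }t.\tag{3}$$

Let $q=\lfloor2\rho/s\rfloor+1$, so $qs>2\rho$. Since $s>\Delta k/10\ge2\rho\varepsilon$, we have $q\le2/\varepsilon$. Also
$$q\theta\le\frac{2000\tau}{\Delta\sqrt k}\,\theta+\theta\le\frac{8000\tau+8004\tau}B<2\cdot10^{-4},$$
so $q\eta\le320c+6\cdot10^{-4}\le10^{-3}$. Applying (3) $q$ times gives
$$0.999\le\Pr[Y\ge-\rho]\le e^{2\varepsilon q}\big(\Pr[Y>\rho]+q\eta\big)\le e^4\cdot0.002<0.11,$$
a contradiction. ∎

**Proof of Theorem 1.4.** Let $a$ be uniform and let $M$ be the state after the prefix. By the chain rule for entropy,
$$Tk-S\le\mathrm H(a\mid r,M)=\sum_{i=1}^T\mathrm H(a_i\mid r,M,a_{>i}).$$
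In the $i$-th term, spend one bit to reveal whether $(r,a,i)$ is good. Lemma 3.2 then bounds that term by $1+k/2+k\Pr[(r,a,i)\text{ is not good}]$. The sum is at most $T(1+0.6k)\le0.7Tk$. Hence $S\ge0.3Tk=\Omega(W/\Delta^2)$.

If $k=\tau^2$, then $\Delta\le2000$. Otherwise $k=\Theta(\alpha^{-2})$ and $\Delta=O(1+\varepsilon\alpha^2\sqrt W)$. Both cases give the theorem. ∎

## 4 The Lower Bound for Pure Privacy

Now let $\delta=0$. By (1), every stream is $(\varepsilon,0)$-close to its reference stream under *every* seed of positive probability. We consider only such seeds. We first show that a collision of states makes a translation of the window vector nearly invisible.

**Lemma 4.1** (Exchange). *Let words $w,w'$ of the same length $t\in[m-W,m]$ lead from the initial state to the same state under seed $r$. Let $g,g'$ be the frequency vectors of their letters after position $m-W$. Then for every window vector $F\ge g$, the distributions $\mu^r_{m,F}$ and $\mu^r_{m,F-g+g'}$ are $(2\varepsilon,0)$-close.*

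*Proof.* Append to both words the same word with frequency vector $F-g$. It has length $m-t$. The two streams have window vectors $F$ and $F-g+g'$, and they have the same output distribution. Compare each with its reference stream. ∎

**The instances.** In this section, set
$$\Delta=\left\lceil\frac{100\,\varepsilon\tau}k\right\rceil,\quad D=400\Delta,\quad T=\left\lfloor\frac W{4kD}\right\rfloor,\quad\ell=2Tk,\quad p=Tk\Delta.$$
Then $\Delta\le\tau$, $T\ge1$, $\ell D\le W/2$ and $\ell=\Omega(W/\Delta)$. We assume for a contradiction that
$$S\le\ell/40000.\tag{4}$$

Fix a set $Z$ of $W-2kB\ge31W/32$ items. Inside $Z$, reserve $p$ *spare* items, listed in a word $w_0$. Also reserve $\ell$ *columns* of $D$ items each, disjoint from each other and from the spare items. Index the columns by $(i,j,b)\in[T]\times[k]\times\{0,1\}$. A *selection* $\kappa$ picks one item $\kappa(i,j,b)$ from each column.

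For $h\in\{0,\dots,2B\}^k$, define the window vector
$$F(\kappa,i,h)=\mathbf 1_Z+\sum_{j=1}^k\big(h_j\,\mathbf e_{\kappa(i,j,1)}+(2B-h_j)\,\mathbf e_{\kappa(i,j,0)}\big).$$
Its norm is at most $\sqrt W+2B\sqrt k\le2\sqrt W$. A correct output on this window therefore lies in the set
$$\mathcal O(\kappa,i,h)=\big\{\text{outputs with }|\hat f_{\kappa(i,j,1)}-1-h_j|\le\tau\text{ for all }j\big\},$$
which we define by this formula for all $h\in\mathbb Z^k$. As before, the query times are $m_i=W+(i-1)k\Delta$. Note that $m_i-W<p$.

**Lemma 4.2** (Distinct items look like repeated items). *For every seed there is a word $x$ of $2\Delta\ell$ distinct column items, and for every selection $\kappa$ a word $x'(\kappa)$ of column items of the same length, such that:*

1. *$w_0x$ and $w_0x'(\kappa)$ lead to the same state;*
2. *for uniform $\kappa$, the expected number of selected items occurring fewer than $\Delta$ times in $x'(\kappa)$ is at most $\ell/50$.*

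*Proof.* We build both words in $2\Delta$ rounds, maintaining a common state that does not depend on $\kappa$. Each round appends one item from every column, in a fixed column order.

In round $t$, let $\Omega_t$ be the set of selections that avoid all items already used in $x$. It is a product set with $D-t+1$ choices per column. Read from the current state, a subset $A_t\subseteq\Omega_t$ of density at least $2^{-S}$ leads to a single next state. Append a fixed member of $A_t$ to $x$. Append to $x'(\kappa)$ a member of $A_t$ nearest to $\kappa$ in Hamming distance. This ensures the first property.

For uniform $y\in\Omega_t$, Fact 2.4 gives
$$2^{-S}\le\Pr[\mathrm{dist}(y,A_t)=0]\le\exp\big(-2(\mathbb E\,\mathrm{dist}(y,A_t))^2/\ell\big).$$
By (4), $\mathbb E\,\mathrm{dist}(y,A_t)\le\sqrt{S\ell}\le\ell/200$. A uniform $\kappa$ becomes uniform in $\Omega_t$ if we redraw its used items from the unused ones. In expectation this changes at most $2\Delta\ell/D=\ell/200$ coordinates. Hence $\mathbb E\,\mathrm{dist}(\kappa,A_t)\le\ell/100$.

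Over all rounds, selected items are missed at most $2\Delta\ell/100$ times in expectation. A selected item occurring fewer than $\Delta$ times is missed more than $\Delta$ times. This gives the second property. ∎

**Fixing the seed.** Let $\mathcal B=\{3\tau+1,\dots,3\tau+B\}^k$. Given $(r,\kappa)$, call $i$ *accurate* if
$$\sum_{h\in\mathcal B}\mu^r_{m_i,F(\kappa,i,h)}\big(\mathcal O(\kappa,i,h)\big)\ge B^k/2.\tag{5}$$
These reference streams do not depend on $r$. So for fixed $\kappa$ and $i$, condition (5) fails with probability at most $2c$.

Call $(i,j)$ *live* if $i$ is accurate and both $\kappa(i,j,0)$ and $\kappa(i,j,1)$ occur at least $\Delta$ times in $x'(\kappa)$. For random $r$ and uniform $\kappa$, the expected number of pairs that are not live is at most $2cTk+\ell/50\le Tk/10$. Fix $r$ and $\kappa$ with at least $0.9Tk$ live pairs, and drop them from the notation.

Write $\mathrm{fr}(w)$ for the frequency vector of a word $w$, and define
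$$F^*(i,h)=F(i,h)-\mathrm{fr}(x)+\mathrm{fr}(x').$$

**Lemma 4.3** (Transfer to windows with repeated items). *For all $i$ and $h\in\{0,\dots,2B\}^k$, we have $F^*(i,h)\ge\mathrm{fr}(w_0x')$. Moreover, $\mu_{m_i,F^*(i,h)}$ is $(2\varepsilon,0)$-close to $\mu_{m_i,F(i,h)}$.*

*Proof.* The word $w_0x$ consists of distinct items of $Z$, so $\mathrm{fr}(w_0x)\le F(i,h)$. This gives the first claim. The word has length at most $W$, and only letters of $w_0$ expire by time $m_i$. Lemma 4.1, applied to $w_0x$ and $w_0x'$, gives the second claim. ∎

We can now use the repeated items to encode one bit per live pair.

**Proof of Theorem 1.5.** Let $a\in(\{0,1\}^k)^T$ be zero outside the live pairs. Define a word $w(a)$ of length $p$ by giving each pair $(i,j)$, in lexicographic order, $\Delta$ consecutive positions. If the pair is live, these positions hold $\kappa(i,j,a_{ij})$. Otherwise they hold the same letters as in $w_0$. By liveness and Lemma 4.3,
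$$\mathrm{fr}(w(a))\le\mathrm{fr}(w_0x')\le F^*(i,h)\quad\text{for all }i,h.\tag{6}$$

At least $2^{0.9Tk-S}\ge2^{Tk/2}$ of these words lead to one state. Count them by revealing $a_T,a_{T-1},\dots,a_1$ in turn. For some $i$ and some value of $a_{>i}$, they must exhibit at least $2^{k/2}$ values of $a_i$. This block has a live pair, so $i$ is accurate.

Apply Fact 2.3 to these values to get $J$. For each $\sigma\in\{0,1\}^J$, choose an input $a^\sigma$ with this state and this $a_{>i}$ whose $i$-th block equals $\sigma$ on $J$. Put $v_\sigma=\Delta(a^\sigma_i-a^{\mathbf 0}_i)$. Abbreviate $\mu_h=\mu_{m_i,F(i,h)}$, $\mu^*_h=\mu_{m_i,F^*(i,h)}$ and $\mathcal O(h)=\mathcal O(i,h)$.

At time $m_i$, the blocks before $i$ have expired. The frequency vectors of the unexpired parts of $w(a^\sigma)$ and $w(a^{\mathbf 0})$ therefore differ by
$$\sum_j(v_\sigma)_j\big(\mathbf e_{\kappa(i,j,1)}-\mathbf e_{\kappa(i,j,0)}\big).$$
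By (6) and Lemma 4.1, $\mu^*_h$ and $\mu^*_{h+v_\sigma}$ are $(2\varepsilon,0)$-close whenever both indices lie in $\{0,\dots,2B\}^k$.

Let $q=\lfloor2\tau/\Delta\rfloor+1$. Then $2\tau<q\Delta\le3\tau$ and $q\varepsilon\le k/50+1$. For $h\in\mathcal B$, the points $h,h-v_\sigma,\dots,h-qv_\sigma$ all lie in $\mathcal B^+=\{1,\dots,B+6\tau\}^k$. Using Lemma 4.3 and then these $q$ steps,
$$\mu^*_{h-qv_\sigma}(\mathcal O(h))\ge e^{-2(q+1)\varepsilon}\,\mu_h(\mathcal O(h)).\tag{7}$$

For fixed $h'$, the sets $\mathcal O(h'+qv_\sigma)$ are pairwise disjoint, because any two centers differ by $q\Delta>2\tau$ in a coordinate of $J$. Combining this with (7) and (5),
$$(B+6\tau)^k\ \ge\sum_{h'\in\mathcal B^+}\sum_\sigma\mu^*_{h'}\big(\mathcal O(h'+qv_\sigma)\big)\ \ge\ 2^{|J|}\,e^{-2(q+1)\varepsilon}\,\frac{B^k}2.$$
Taking logarithms gives
$$\frac{\ln2}{10}\,k\le6\cdot10^{-8}k+\frac k{25}+4+\ln2,$$
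which is false for $k\ge10^7$. So (4) fails, and $S=\Omega(W/\Delta)$.

If $k=\tau^2$, then $\Delta=1$. Otherwise $\Delta=O(1+\varepsilon\alpha^3\sqrt W)$. Both cases give the theorem. ∎

## 5 Matching Algorithms

We now prove Theorem 1.6, with $C$ a sufficiently large constant.

The bound $\widetilde O(W)$ in both parts comes from storing the window. The vector $(f,L)$ has $L_1$ sensitivity at most $4$, so Laplace noise of scale $4/\varepsilon$ gives pure window privacy. With high probability, every noise term is at most $\alpha\sqrt W/100$ in absolute value. We report the items whose noisy frequency is at least $3\alpha/4$ times the noisy norm.

### 5.1 Approximate Privacy

Call a summary $(\tilde f,\tilde L)$ *$\gamma$-accurate* if $\|\tilde f-f\|_\infty\le\gamma L$ and $|\tilde L-L|\le\gamma L$. The following is essentially known [BGL+18, FSW25]. We include a proof of the form we need.

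**Lemma 5.1.** *A sketch of $\widetilde O(\gamma^{-2})$ bits gives a $\gamma$-accurate summary with high probability.*

*Proof.* Theorem 2.2(3) supplies $\tilde L$. Let $\gamma'=\gamma/(C\log W)$. For each dyadic time interval $I$ of length at most $W$, run CountSketch and the AMS sketch while $I$ arrives. Only $O(\log W)$ intervals are active at once.

Let $f^I$ be the frequency vector of $I$. When $I$ ends, subtract the error bound from each estimate, round up, and truncate to $[0,W]$. With high probability, this gives integers with $0\le f^I_j-g^I_j\le\gamma'\|f^I\|_2$ for all $I$ and $j$. For each interval length and each integer $s\ge0$, keep the $\lceil\gamma'^{-2}\rceil$ most recent triples $(I,j,g^I_j)$ with $2^s\le g^I_j<2^{s+1}$.

Suppose that $I$ lies in the window and one of its triples was dropped. The triples kept in its class come from intervals of the same length inside the window. Distinct such intervals are disjoint, so $L^2\ge\gamma'^{-2}4^s$. The dropped value was therefore below $2\gamma'L$.

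The window is a disjoint union of $O(\log W)$ dyadic intervals. Summing their kept entries estimates every $f_j$ within $O(\gamma'\log W)L\le\gamma L$. ∎

**Proof of Theorem 1.6(1).** Take $\gamma=\alpha^2\varepsilon/(C\log W)$ and define
$$\Phi(\tilde f,\tilde L)=\Big(\big(\max\{\tilde f_j/\tilde L-\alpha/4,\,0\}\big)_{j\in[n]},\ \ln\tilde L\Big).$$
Add Gaussian noise of standard deviation $\alpha/\sqrt{C\log W}$ to each coordinate, obtaining $(y,z)$. Report each $j$ with $y_j\ge\alpha/2$, with estimate $(y_j+\alpha/4)e^z$.

For an accurate summary, $|\tilde f_j/\tilde L-f_j/L|\le3\gamma$ and $|\ln\tilde L-\ln L|\le2\gamma$. Coordinate $j$ vanishes in both $\Phi(\tilde f,\tilde L)$ and $\Phi(f,L)$ unless $f_j\ge\alpha L/5$, which holds for at most $25/\alpha^2$ items. So these two vectors are within $17\gamma/\alpha$ in Euclidean norm. If $\|f-f'\|_1\le2$, then also $\|\Phi(f,L)-\Phi(f',L')\|_2\le6/\sqrt W$.

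Accurate summaries of neighboring windows are thus mapped to points within distance $40\alpha\varepsilon/(C\log W)$. For any two fixed streams, the seed makes both summaries accurate with high probability. Theorem 2.1(1) applies under each such seed, and the remaining seeds are charged to $\delta$. This proves window privacy.

With high probability, every noise term is at most $\alpha/100$ in absolute value. Then $y_j$ is within $\alpha/25$ of $\max\{f_j/L-\alpha/4,0\}$, and $|z-\ln L|\le0.03\alpha$. Hence the list is correct and each estimate has error below $\alpha L/4$. ∎

### 5.2 Pure Privacy

**Proof of Theorem 1.6(2).** Let $\Delta=\lfloor\alpha^3\varepsilon\sqrt W/(C\log W)\rfloor$. If $\Delta=0$, storing the window meets the bound. Otherwise, maintain $\tilde f$ with $\|\tilde f-f\|_\infty\le\Delta$ by Theorem 2.2(4). Also maintain the AMS counters of the whole stream, and keep their values at every $\Delta$-th time within the window. This takes $\widetilde O(W/\Delta)$ bits.

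Subtracting the oldest stored values gives every counter $\langle z,f\rangle$ within $\Delta$, under every seed. Let $\tilde L$ be the AMS estimate computed from these approximate counters. That estimate is $1$-Lipschitz in the maximum norm of the counters. So under every seed, streams with $\|f-f'\|_1\le2$ give values of $\tilde L$, and of each $\tilde f_j$, that differ by at most $2\Delta+2\le4\Delta$.

Let $K=\lceil4/\alpha^2\rceil$. Select $K$ items without replacement by the exponential mechanism with scores $\tilde f_j$. Release their scores and $\tilde L$ by the Laplace mechanism. Giving each of these $2K+1$ steps budget $\varepsilon/(2K+1)$ yields pure window privacy.

With high probability, each step has error $O(K\Delta\log W/\varepsilon)\le\alpha\sqrt W/100$. Every heavy hitter is then selected, since otherwise $K$ items would have frequency above $\alpha L/2$. The noisy frequencies have error at most $\alpha L/50$, and with high probability the noisy norm is $(1\pm0.03)L$. Reporting the selected items whose noisy frequency is at least $3\alpha/4$ times the noisy norm solves the problem. ∎

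For $L_1$-heavy hitters, the norm is known to be $W$. The same algorithm with $K=\lceil2/\alpha\rceil$ and $\Delta=\lfloor\alpha^2\varepsilon W/(C\log W)\rfloor$ gives pure window privacy in polylogarithmic space for constant $\alpha$ and $\varepsilon$.

## A Secret Seeds That Are Reused

Keeping the hash functions secret does not avoid Theorem 1.4 if they serve many releases. The earlier answers reveal whatever part of the seed matters.

**Theorem A.1.** *Let $\alpha,\varepsilon$ be as in Theorem 1.4 and let $\delta\le c\varepsilon/2$. Consider a sketch-and-perturb algorithm whose state and secret seed each have at most $S$ bits. It answers $Q$ queries on disjoint windows in a stream of length at most $2QW$, using independent release noise that does not enter its state. Suppose that:*

1. *each answer is correct with probability at least $1-c$;*
2. *the answer sequences alone are $(\varepsilon,\delta)$-close on any two streams with the same query times and the same window vectors at those times.*

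*Then $S=\Omega(\min\{W,\ \alpha^{-4}\varepsilon^{-2},\ \varepsilon^2Q\})$.*

*Proof.* We may assume that $S\le c^2\varepsilon^2Q/64$. Draw independent words $X_1,\dots,X_Q$ as follows. Choose $x=x(a,i,G)$ as in Section 3, with $a$ and $i$ uniform. Then take either $x$ or its reference stream $x^\circ$, each with probability $1/2$. Concatenate the words, and let $Z_t$ be the answer to a query after $X_t$.

By the chain rule for mutual information, some $t$ satisfies $\mathrm I(r;Z_t\mid\Pi,X_t)\le S/Q$, where $\Pi=(X_{<t},Z_{<t})$. Regard $r'=(r,\Pi)$, which is independent of $X_t$, as the seed of an algorithm that reads only $X_t$. This is a correct sketch-and-perturb algorithm with space $S$.

Let $\bar P_x$ be the law of $Z_t$ given $\Pi$ and $X_t=x$. The law of $\Pi$ does not depend on $X_t$. So the second hypothesis gives $\mathbb E_\Pi\,d(\bar P_x,\bar P_{x^\circ})\le2\delta$, exactly as in (1).

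By Pinsker's and Jensen's inequalities, the expected total variation distance between $P^{r'}_{X_t}$ and $\bar P_{X_t}$ is at most $\sqrt{S/Q}$. The expected distances at $x$ and at $x^\circ$ therefore sum to at most $2\sqrt{S/Q}$. Moving one argument of $d$ by $\zeta$ in total variation changes $d$ by at most $(1+e^\varepsilon)\zeta\le4\zeta$. Hence
$$\mathbb E_{r',a,i,G}\ d\big(P^{r'}_x,P^{r'}_{x^\circ}\big)\le2\delta+8\sqrt{S/Q}\le2c\varepsilon.$$
Section 3 uses privacy only through this average, to show that (2) holds with probability at least $9/10$. Its lower bound on $S$ therefore applies. ∎
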